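# Minimax Rates for Differentially Private Sparse Covariance Matrix Estimation under Finite Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang bounded the error of a differentially private estimator of a sparse covariance matrix for observations with unit Euclidean norm and more than four moments. We remove the norm constraint and assume only that each coordinate has a bounded moment of some order $r>2$. We construct polynomial-time estimators and prove lower bounds that determine the cost of privacy, up to logarithmic factors, in the spectral, Frobenius and matrix $l_1$ norms. Our upper bounds contain those of Li and Wang and improve them by a power of the dimension when the dimension is large. The Frobenius and $l_1$ rates change form at $r=4$. To attain them, we show that the clipping bias has small factorization norm and estimate this bias privately.

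**Keywords:** differential privacy; heavy tails; sparse covariance matrix; minimax rate; factorization norm

**MSC:** 62H12; 62C20; 68P27

## 1. Introduction

Without privacy constraints, thresholding estimates a sparse $p\times p$ covariance matrix with an error that depends on $p$ only logarithmically [1,2]. Financial and biomedical records add two difficulties: they are sensitive, and they often have heavy tails. A private estimator must limit the influence of each record, although rare large records may carry much of the covariance.

Li and Wang [3] studied this problem when every column of the covariance matrix satisfies $\sum_i|\sigma_{ij}|^q\le s$. Their main result, Theorem 1, bounds the spectral error and the normalized Frobenius error of an $(\epsilon,\delta)$-private estimator by constant multiples of

$$
s\,t^{1-q}\quad\text{and}\quad\sqrt s\,t^{1-q/2},\qquad t=\sqrt{\frac{\log p}{n}}+\frac{\sqrt{\log p\,\log\delta^{-1}}}{n\epsilon}. \tag{1}
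$$

Besides moments of order greater than four, it assumes $\|\mathbf X\|_2=1$, so unbounded distributions are excluded. Moreover, if the data are rescaled to have average variance one, the privacy term in $t$ becomes $p/(n\epsilon)$ up to logarithms. We determine what can be achieved from moment assumptions alone.

### 1.1. Related Work and Our Contributions

The estimator in [3] refines that of Wang and Xu [4]. For sub-Gaussian vectors and $q=0$, Kumar, Pandey, Sarkar and Tian [5] obtained the spectral privacy term $s^{3/2}\sqrt p/(n\epsilon)$ and, in a range of parameters, the lower bound $s\sqrt p/(n\epsilon)$, both up to logarithms. Zhang [6] closed this gap with multiscale threshold tests. These are the closest results to ours, and they do not cover heavy tails. For private estimation of a heavy-tailed mean, see [7,8].

Put $v=\sqrt p/(n\epsilon)$ and ignore logarithms. We prove the following.

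1. With $r>2$ coordinatewise moments and no norm bound, the spectral cost of privacy is $s\,v^{(1-2/r)(1-q)}$. A norm bound, when available, gives a further, dimension-free bound.
2. We find the Frobenius and $l_1$ costs for all $r>2$ and $0\le q<1$. For $q=0$, the normalized Frobenius cost is $\sqrt s\,v^{1-2/r}$ when $r\le4$, and $\min\{(sv)^{1-2/r},(sv)^{1/2}\}$ when $r\ge4$. Balancing noise against bias at one clipping level gives a bound that is worse by a power of $s$ (Remark 3).
3. We give matching lower bounds, as well as upper bounds in expectation. Both questions were raised in [3, Section 5].

Several tools come from earlier work. Algorithm 1 adapts Zhang's sampling and reweighting scheme [6]; we add a stopping rule for each row, which yields the dimension-free bound. Lemma 2 is a form of the sparse vector technique with individual charging [9,10]. Algorithm 2 uses the iterative approach to private query release [11,12] and a log-determinant learner in the style of [13,14]. For bounded data, entrywise accuracy $\sqrt v$ is known from the release of two-way marginals [15]. Our main new step is to apply such a learner to the clipping bias, by means of Lemma 3.

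The lower bounds combine the score attack [16] with the rare-event construction of [7,8]. Related bounds for bounded data appear in [17].

### 1.2. Notations

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ denote the spectral norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. The factorization norm is

$$
\gamma_2(B)=\inf\Big\{\max_i\|a_i\|\,\max_j\|b_j\|:\ B_{ij}=\langle a_i,b_j\rangle\Big\},
$$

where the vectors lie in a real Hilbert space. It is a norm, and $\|B\|_{\max}\le\gamma_2(B)$.

We write $[x]_T=\max\{-T,\min\{x,T\}\}$, use $\mathbb E_n$ for the sample average, and set $0^0=0$. The letters $c,C$ denote positive constants depending only on $r$. Throughout, $n,p\ge2$, $0<\epsilon<1$ and $0<\delta,\beta\le1/2$.

### 1.3. Organization of this Paper

Section 2 describes the model and the privacy tool. Section 3 gives the estimators and the main theorem. Section 4 states the lower bounds, and Section 5 discusses what remains open. The proofs are in Appendix A.

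## 2. Preliminaries

### 2.1. Sparse Covariance Estimation

Fix $r>2$, $0\le q<1$, $1\le s\le p$ and $0<R\le\infty$. We observe $n$ independent copies of $\mathbf X\in\mathbb R^p$. Its law belongs to the class $\mathcal P=\mathcal P(r,q,s,R)$ defined by two conditions.

**Condition (i)** $\mathbb E\mathbf X=0$, $\max_i\mathbb E|X_i|^r\le1$, and $\|\mathbf X\|_2\le R$ almost surely.

**Condition (ii)** The covariance matrix $\Sigma=(\sigma_{ij})$ satisfies $\max_j\sum_i|\sigma_{ij}|^q\le s$.

The main case is $R=\infty$. Note that $|\sigma_{ij}|\le1$.

**Remark 1.** The model of [3] has $r>4$, $\|\mathbf X\|_2=1$, standardized $r$th moments at most $K$, variances at most $M$, and sparsity $s_{n,p}$. Decreasing $M$ so that $M^q\le s_{n,p}$ does not change that model. With $M'=K^{2/r}M$, the law of $\mathbf X/\sqrt{M'}$ then lies in $\mathcal P$ for $R^2=1/M'$ and $s=\min\{p,s_{n,p}M^{-q}\}$. We need neither the restriction $p\le n^\gamma$ nor the lower bound on the variances of products assumed in [3].

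Put

$$
L_0=\log\frac{2p}{\beta},\qquad \omega=\Big(\frac{L_0}{n}\Big)^{\min\{1/2,\,1-2/r\}},\qquad T_*=\Big(\frac n{L_0}\Big)^{2/r}.
$$

To *truncate at level $T$*, replace any record of norm greater than $R$ by zero, set $Y_i=[X_i]_{\sqrt T}$, and form $S=\mathbb E_n\mathbf Y\mathbf Y^{\mathsf T}$.

**Lemma 1.** *If $L_0\le n$ and $0<T\le T_*$, then with probability at least $1-\beta/4$,*

$$
\|S-\Sigma\|_{\max}\le C(\omega+T^{1-r/2}),\qquad \max_i\mathbb E_n|Y_i|^r\le5. \tag{2}
$$

### 2.2. Differential Privacy: Threshold Tests

**Definition 1** ([18])**.** Two datasets in $(\mathbb R^p)^n$ are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathcal D)\in O)\le e^\epsilon\mathbb P(\mathcal M(\mathcal D')\in O)+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all measurable $O$.

**Lemma 2.** *Suppose an algorithm accesses the data only through a bounded number of random bits $o_t$. Given the earlier bits and any data-independent coins, let $f_t(\mathcal D)$ be the log-odds that $o_t=1$. Put $\epsilon_0=\epsilon/(8\log\delta^{-1})$. Suppose that, for all neighbors and every possible run, $\Delta_t=f_t(\mathcal D)-f_t(\mathcal D')$ satisfies*

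$$
\max_t|\Delta_t|\le\epsilon_0,\qquad\sum_t o_t\Delta_t^2\le\epsilon_0^2.
$$

*Then the algorithm is $(\epsilon,\delta)$-DP.*

Let $L=\lceil\log(np/\beta)\rceil\ge3$. Define

$$
\operatorname{Test}(x,\alpha)=I\{c_0L(x/\alpha-3/2)+\xi>0\},
$$

where $\xi$ is a fresh standard logistic variable. Its log-odds are $c_0L(x/\alpha-3/2)$. If $|\xi|<c_0L/2$, then

$$
\text{a positive test implies }x>\alpha,\qquad\text{a negative test implies }x<2\alpha. \tag{3}
$$

The constant $c_0\ge1$, and after it the constant $C_0\ge1$ below, are chosen sufficiently large in terms of $r$.

## 3. Two Methods for Private Estimation

For $x>0$, put $v=\sqrt p/x$ and define

$$
\lambda(x)=\min\Big\{v^{1-2/r},\ (R/x)^{\frac{r-2}{r-1}}\Big\},\qquad
\mu(x)=\begin{cases}v^{1-2/r},&2<r\le4,\\[2pt]
\min\Big\{\sqrt v,\ \big(s^{r-4}v^{2r-4}\big)^{\frac1{2r+q(r-4)}}\Big\},&r>4.\end{cases}
$$

In this section and in the proof of Theorem 1, the quantities $v,\lambda,\mu$ are evaluated at

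$$
x=N:=\frac{n\epsilon}{L^4\log\delta^{-1}}.
$$

### 3.1. Algorithm for the Spectral Norm

The first method tests a random subset of the entries and reweights the results. Its random errors are centered and partly cancel in the spectral norm.

**Algorithm 1** (Sampled thresholding)

1. Put $\tau=C_0(\omega+\lambda)$. If $\tau\ge1$, return $0$.
2. Compute $S$ by truncating at $T=(\omega+\lambda)^{-2/(r-2)}$. Put $k=2s\tau^{-q}$ and $W=0$.
3. For each integer $\ell\ge0$ with $\tau_\ell:=2^\ell\tau\le1$, put $m_\ell=4^\ell L^2$ and $\psi_\ell(x)=[x]_{4\tau_\ell}-[x]_{2\tau_\ell}$. Perform $m_\ell$ rounds. In each round, process every pair $i\le j$ as follows.
   - With probability $1/k$, run $\operatorname{Test}(|S_{ij}|,\tau_\ell)$.
   - If the test is run and is positive, draw $\varsigma\in\{-1,1\}$ with mean $\psi_\ell(S_{ij})/(4\tau_\ell)$. Add $4k\tau_\ell\varsigma/m_\ell$ to $W_{ij}$ and set $W_{ji}=W_{ij}$.
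   - If some index has now appeared in $5m_\ell$ positive tests at level $\ell$, stop and return $0$.
4. Return $W$.

### 3.2. Algorithm for the Frobenius and $l_1$ Norms

The second method also clips products. Write $S^{[T]}_{ij}=\mathbb E_n[Y_iY_j]_T$. The bias $S-S^{[T]}$ can be dense, but its factorization norm is as small as the usual bound on a single entry.

**Lemma 3.** *If $\max_i\mathbb E_n|Y_i|^r\le5$, then for every $T>0$,*

$$
\gamma_2(S-S^{[T]})\le\frac5{r-2}\,T^{1-r/2}.
$$

A *learner* is a deterministic rule that keeps a $p\times p$ matrix $W$ and updates it on receiving a *correction* $(i,j,\varsigma)$, where $\varsigma=\pm1$.

**Lemma 4.** *Let $0<\alpha<\gamma$. There is a learner, with polynomial-time updates defined for all corrections, that has the following property. If $\gamma_2(B)\le\gamma$ and every correction satisfies $\varsigma(B_{ij}-W_{ij})>\alpha$ when it is made, then there are at most $128p\gamma^2/\alpha^2$ corrections.*

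We also use the *bisection learner*. It keeps an interval for each entry, initially $[-1,1]$, and takes $W_{ij}$ to be its midpoint. A correction retains the upper half if $\varsigma=1$ and the lower half otherwise.

Given a learner, the procedure $\operatorname{Fit}(A,\alpha,m)$ scans all triples $(i,j,\varsigma)$ and runs $\operatorname{Test}(\varsigma(A_{ij}-W_{ij}),\alpha)$ on each. At a positive test, it passes the triple to the learner and restarts the scan. It returns $W$ after a complete scan without a positive test, or after $m$ corrections.

**Algorithm 2** (Thresholding with bias correction)

1. Put $\tau=C_0^2(\omega+\mu)$ and $\alpha=C_0(\omega+\mu)/L$. If $\tau\ge1$, return $0$. Otherwise truncate at $T_*$.
2. Put $T_0=(s\mu^{-q}v)^{-2/r}$ if $r>4$ and $\mu<\sqrt v$, and $T_0=0$ otherwise. Put $T_\ell=\max\{1,2T_{\ell-1}\}$, and let $J\ge1$ be the first index with $T_J\ge v^{-2/r}$.
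3. For $1\le\ell\le J$, put
$$B_\ell=S^{[T_\ell]}-S^{[T_{\ell-1}]},\qquad \Gamma_\ell=\Big(5+\frac{5\cdot2^{r/2}}{r-2}\Big)T_\ell^{1-r/2}.$$
If $\Gamma_\ell\le\alpha$, set $\hat B_\ell=0$. Otherwise set $\hat B_\ell=\operatorname{Fit}(B_\ell,\alpha,\lceil129p\Gamma_\ell^2/\alpha^2\rceil)$, using the learner of Lemma 4 with $\gamma=\Gamma_\ell$.
4. Put $A=S^{[T_0]}+\sum_\ell\hat B_\ell$. Compute $W=\operatorname{Fit}(A,\tau,\lceil4Lps\tau^{-q}\rceil)$ with the bisection learner.
5. Return $(W+W^{\mathsf T})/2$.

### 3.3. Error Bounds

For small $R$ we retain the method of [3,4]. Put

$$
\lambda_G=\frac{R^2\sqrt{L_0\log(2/\delta)}}{n\epsilon}.
$$

*Gaussian thresholding* uses $\tau=C_0(\omega+\lambda_G)$ and returns $0$ if $\tau\ge1$. Otherwise it truncates at $T_*$ and adds independent centered Gaussian noise of variance $8R^4\log(2/\delta)/(n\epsilon)^2$ to the entries $S_{ij}$, $i\le j$. It then sets entries of magnitude at most $\tau$ to zero and completes the matrix by symmetry.

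Let $\tilde\Sigma$ be the output of Algorithm 1 if $\lambda\le\lambda_G$. Let $\check\Sigma$ be the output of Algorithm 2 if $\mu\le\lambda_G$. In the remaining cases, use Gaussian thresholding.

**Theorem 1.** *Each of $\tilde\Sigma$ and $\check\Sigma$ is $(\epsilon,\delta)$-DP and uses a number of operations polynomial in $n$, $p$ and $\log\beta^{-1}$. For every law in $\mathcal P(r,q,s,R)$, each of the following holds with probability at least $1-\beta$:*

$$
\begin{aligned}
\text{(i)}\quad&\|\tilde\Sigma-\Sigma\|_2\le Cs\,\big(\omega+\min\{\lambda,\lambda_G\}\big)^{1-q};\\
\text{(ii)}\quad&p^{-1/2}\|\check\Sigma-\Sigma\|_F\le C\sqrt s\,\big(\omega+\min\{\mu,\lambda_G\}\big)^{1-q/2};\\
\text{(iii)}\quad&\|\check\Sigma-\Sigma\|_1\le Cs\,\big(\omega+\min\{\mu,\lambda_G\}\big)^{1-q}.
\end{aligned}
$$

**Remark 2.** Take $\beta=p^{-3}$, keep only $\lambda_G$ in each minimum, and undo the scaling of Remark 1. This recovers (1).

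The terms $\lambda$ and $\mu$ remain finite when $R=\infty$, and they also improve (1) within the model of [3]. For example, let $R^2\asymp p$, $q=0$, $r=6$ and $n\epsilon=p$, and ignore logarithms. The spectral bound from [3] is then of order $s$, which the zero matrix also attains. Our bound is $sp^{-2/5}$.

**Remark 3.** Let $q=0$, $r\ge4$ and $sv\le1$. Clipping at one level $T$ and selecting entries as in [5] leads to the entrywise privacy and bias terms $\sqrt s\,Tv+T^{1-r/2}$. Their minimum over $T$ has order $(\sqrt s\,v)^{1-2/r}$. Our $\mu=s^{1/2-2/r}v^{1-2/r}$ is smaller by the factor $s^{1/r}$.

**Remark 4.** Clipping the eigenvalues of an estimator to $[0,p]$ makes it positive semidefinite. By Weyl's inequality, this at most doubles the spectral error. It does not increase the Frobenius error, because it is the projection onto a convex set containing $\Sigma$. For (iii), clip the entries to $[-1,1]$ instead. All three losses are then at most $2p$, so the choice $\beta=1/(np)$ gives (i)–(iii) in expectation.

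## 4. Lower Bounds

Let $\mathcal R_2$, $\mathcal R_F$ and $\mathcal R_1$ denote the minimax risk $\inf_{\hat\Sigma}\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\|$ for the norms $\|\cdot\|_2$, $p^{-1/2}\|\cdot\|_F$ and $\|\cdot\|_1$, respectively. The infimum is over all $(\epsilon,\delta)$-DP estimators. Put $v_0=\sqrt p/(n\epsilon)$, $\lambda_0=\lambda(n\epsilon)$ and $\mu_0=\mu(n\epsilon)$.

**Theorem 2.** *Let $s\ge2$ and $\delta\le1/n$.*

*(i) If $\lambda_0\le1$ and $s\lambda_0^{-q}\le d_*:=\min\{p,(R^r/(n\epsilon))^{2/(r-1)}\}$, then*
$$\mathcal R_2\ge cs\lambda_0^{1-q}.$$

*(ii) If $R=\infty$, $v_0\le1$ and $s\mu_0^{-q}\le p$, then*
$$\mathcal R_F\ge c\sqrt s\,\mu_0^{1-q/2},\qquad\mathcal R_1\ge cs\mu_0^{1-q}.$$

**Remark 5.** For $R=\infty$, the conditions involving $s$ say that the effective number of entries in a column does not exceed $p$. Under the hypotheses of Theorem 2, the privacy terms in Theorem 1 are optimal up to powers of $\log(np/\delta)$. If $R=\infty$ and either $r\le4$ or $p\ge n\epsilon^2$, these terms dominate $\omega$ up to logarithms, so the entire bounds are optimal. For $q=0$, no such extra condition is needed.

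**Corollary 1.** *Let $q=0$, $R=\infty$, $2\le s\le p\le(n\epsilon)^2$ and $\delta\le1/n$. For every $r>2$, up to powers of $\log(np/\delta)$,*

$$
\mathcal R_2\asymp s\big(n^{-1/2}+v_0^{1-2/r}\big),\qquad
\mathcal R_F\asymp\frac{\mathcal R_1}{\sqrt s}\asymp\sqrt s\Big(n^{-1/2}+\min\{s,v_0^{-1}\}^{(1/2-2/r)_+}\,v_0^{1-2/r}\Big).
$$

## 5. Discussion

Under coordinatewise moment assumptions, the cost of privacy is governed by $\sqrt p/(n\epsilon)$, with exponents determined by the moment order, the sparsity class and the norm.

Several questions remain. We have not optimized the logarithmic factors. Our algorithms use $s$ and $q$, which the estimator of [3] does not need. The lower bounds concern $\mathcal P$ rather than the smaller class of [3], and those for the Frobenius and $l_1$ norms assume $R=\infty$. For $q>0$ we prove no lower bound for the sampling term. We also do not treat local privacy.

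## Appendix A

We use three elementary facts. First, if independent $Z_i\in[0,1]$ satisfy $\sum_i\mathbb EZ_i\le m$, then

$$
\mathbb P\Big(\sum_iZ_i\ge5m\Big)\le e^{(e-1)m-5m}\le e^{-3m}. \tag{A1}
$$

Second, let $W$ be symmetric and suppose that

$$
|W_{ij}-\sigma_{ij}|\le5\min\{|\sigma_{ij}|,\tau\}\quad\text{for all }i,j. \tag{A2}
$$

Since $\min\{x,\tau\}^a\le x^q\tau^{a-q}$ for $x\ge0$ and $a=1,2$, Condition (ii) gives

$$
\|W-\Sigma\|_2\le\|W-\Sigma\|_1\le5s\tau^{1-q},\qquad p^{-1}\|W-\Sigma\|_F^2\le25s\tau^{2-q}. \tag{A3}
$$

Third, for $r>4$ and any $x$, the quantities $v=\sqrt p/x$ and $\mu=\mu(x)$ satisfy

$$
\mu^2=v\,\min\{1,s\mu^{-q}v\}^{1-4/r}. \tag{A4}
$$

Indeed, the second expression $\mu_1$ in the definition of $\mu$ solves $\mu_1^2=v(s\mu_1^{-q}v)^{1-4/r}$. This proves (A4) if $\mu_1<\sqrt v$. Otherwise $\mu=\sqrt v$ and $s\mu^{-q}v\ge s\mu_1^{-q}v\ge1$.

**Proof of Lemma 1.** With $Z=\max\{X_i^2,X_j^2\}$, we have $|X_iX_j-Y_iY_j|\le Z\,I\{Z>T\}$. Hence $|\mathbb EY_iY_j-\sigma_{ij}|\le2T^{1-r/2}$.

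Also $|Y_iY_j|\le T$ and $\mathbb E|Y_iY_j|^{r/2}\le1$, so $\mathbb E(Y_iY_j)^2\le T^{(2-r/2)_+}$. By Bernstein's inequality and a union bound, with probability at least $1-\beta/8$,

$$
\|S-\mathbb ES\|_{\max}\le C\Big(\sqrt{T_*^{(2-r/2)_+}L_0/n}+T_*L_0/n\Big)\le C\omega.
$$

Finally, $L_0|Y_i|^r/n$ lies in $[0,1]$ and has mean at most $L_0/n$. By (A1), the second assertion fails with probability at most $pe^{-3L_0}\le\beta/8$. $\square$

**Proof of Lemma 2.** Fix the neighbors and the data-independent coins, and run the algorithm on $\mathcal D$. Put $a=1/(4\epsilon_0)>1$. Consider a bit $o$ with conditional success probability $\rho$ and log-odds difference $\Delta$. Its log-likelihood ratio is

$$
z=o\Delta+\log\big(1+\rho(e^{-\Delta}-1)\big)\le o\Delta-\rho(\Delta-\Delta^2).
$$

Put $y=a(\Delta-\Delta^2)$. Then $|y|\le\frac54a|\Delta|\le\frac5{16}$, so

$$
a\Delta-3a^2\Delta^2\le y-y^2\le\log(1+y).
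$$

Conditionally on the past, therefore,

$$
\mathbb E\exp(az-3a^2o\Delta^2)\le e^{-\rho y}(1+\rho y)\le1.
$$

Iterating over the bits shows that the total log-likelihood ratio $Z$ satisfies $\mathbb Ee^{aZ}\le e^{3a^2\epsilon_0^2}=e^{3/16}$. Thus $\mathbb P(Z>\epsilon)\le e^{3/16}\delta^2\le\delta$, which implies $(\epsilon,\delta)$-DP. $\square$

**Proof of Lemma 3.** We separate the variables by a Mellin transform, a classical device for Schur multipliers. For $u\ge0$ and $z=r/2+\mathrm it$,

$$
(u-T)_+=\int_{\mathbb R}u^z\,d\nu(t),\qquad d\nu(t)=\frac{T^{1-z}}{2\pi z(z-1)}\,dt.
$$

This is Mellin inversion applied to $\int_0^\infty(u-T)_+u^{-z-1}du=T^{1-z}/(z(z-1))$. The inversion integral converges absolutely, and $|z(z-1)|\ge(r/2-1)^2+t^2$ gives

$$
|\nu|(\mathbb R)\le T^{1-r/2}/(r-2).
$$

Put $\chi_t(x)=\operatorname{sgn}(x)|x|^z$. Then $xy-[xy]_T=\int\chi_t(x)\chi_t(y)\,d\nu(t)$, and consequently

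$$
(S-S^{[T]})_{ij}=\int\mathbb E_n\chi_t(Y_i)\chi_t(Y_j)\,d\nu(t).
$$

Write $d\nu=\phi\,d|\nu|$ with $|\phi|=1$. Regard the complex $L^2$ space of the product of $|\nu|$ and the empirical measure as a real Hilbert space, using the real part of its inner product. The last display is the inner product of $a_i=\phi(t)\chi_t(Y_i)$ and $b_j=\overline{\chi_t(Y_j)}$. Since $|\chi_t(x)|^2=|x|^r$, each of these vectors has squared norm at most $5|\nu|(\mathbb R)$. $\square$

**Proof of Lemma 4.** Put $\theta=\alpha/\gamma$ and $t=\theta/64$. The learner keeps a positive definite $2p\times2p$ matrix $Q$, initially the identity. With $V=Q^{-1}$, it uses $W_{ij}=\gamma V_{i,p+j}$. On a correction $(i,j,\varsigma)$, it puts $b=p+j$ and performs two steps.

- (a) Replace $Q$ by $Q-t\varsigma E$, where $E=e_ie_b^{\mathsf T}+e_be_i^{\mathsf T}$.
- (b) For $a=1,\dots,2p$ in turn, if the current $V_{aa}$ exceeds $4$, add $e_ae_a^{\mathsf T}/4$ to $Q$.

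An addition in (b) changes $V_{aa}$ to $V_{aa}/(1+V_{aa}/4)<4$ and increases no diagonal entry of $V$. Hence all diagonal entries are at most $4$ before each step (a).

The nonzero eigenvalues of $V^{1/2}EV^{1/2}$ are $x_\pm=V_{ib}\pm\sqrt{V_{ii}V_{bb}}$. They satisfy $|x_\pm|\le8$ and $x_+^2+x_-^2\le64$. In particular, (a) preserves positive definiteness for every correction.

Now suppose $\gamma_2(B)\le\gamma$. There is a $2p\times2p$ Gram matrix with diagonal entries at most $1$ and upper right block $B/\gamma$. Let $H$ be this matrix plus the identity, and define

$$
\Phi(Q)=\operatorname{tr}(HQ)-\log\det Q.
$$

Initially $\Phi\le4p$, and always $\Phi\ge\operatorname{tr}Q-\log\det Q\ge2p$.

Each addition in (b) changes $\Phi$ by $H_{aa}/4-\log(1+V_{aa}/4)\le1/2-\log2<0$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, step (a) changes $\Phi$ by at most

$$
-2t\varsigma(H_{ib}-V_{ib})+64t^2\le-2t\theta+64t^2=-\theta^2/64.
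$$

There are therefore at most $128p/\theta^2$ corrections. $\square$

**Proof of Theorem 1.** If $\tau\ge1$, the zero matrix is private and satisfies (A2). Assume $\tau<1$. Then $L_0\le n$ and $\omega\ge n^{-1/2}$. We will use the identity $\epsilon_0=NL^4/(8n)$. Until $C_0$ is fixed, the constants $C$ do not depend on it.

Algorithm 1 has at most $2L$ levels, with $m_\ell\le nL^2$. In Algorithm 2, we have $1/n\le v<1$, $J\le3L$ and $\alpha\ge n^{-1/2}/L$. Each algorithm thus has at most $CnL^3p^3$ potential tests, with $C$ independent of $c_0$. This proves the claim about running time.

Draw the logistic variables for all potential tests in advance. Since $\mathbb P(|\xi|\ge c_0L/2)\le2e^{-c_0L/2}$, we can choose $c_0$ so that all of them satisfy $|\xi|<c_0L/2$ with probability at least $1-\beta/4$. Let $\mathcal E$ be the intersection of this event with (2). Then $\mathbb P(\mathcal E)\ge1-\beta/2$. The privacy arguments below do not use $\mathcal E$.

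*Step 1: privacy of Algorithm 1.* Every truncated record satisfies $\sum_iY_i^4\le H^2$, where $H=\min\{\sqrt p\,T,R\sqrt T\}$. The definitions of $\lambda$ and $T$ give

$$
H\le N(\omega+\lambda)=N\tau/C_0.
$$

Suppose $\mathbf Y$ is replaced by $\mathbf Y'$, and put $w_i=Y_i^4+Y_i'^4$. Then

$$
(S_{ij}-S'_{ij})^2\le(w_i+w_j)/n^2,\qquad\sum_iw_i\le2H^2.
$$

At level $\ell$, each index appears in at most $5m_\ell$ positive tests. The sum of $(S_{ij}-S'_{ij})^2$ over these tests is therefore at most $20m_\ell H^2/n^2$.

The log-odds of a test are $(c_0L/\tau_\ell)$-Lipschitz in $S_{ij}$. The same holds for a sign, whose log-odds are $\log\frac{1+u}{1-u}$ with $u=\psi_\ell(S_{ij})/(4\tau_\ell)\in[-\frac12,\frac12]$. Signs are drawn only after positive tests. Hence

$$
\sum_to_t\Delta_t^2\le\sum_\ell\frac{2c_0^2L^2}{\tau_\ell^2}\cdot\frac{20m_\ell H^2}{n^2}\le\frac{CL^5N^2}{C_0^2n^2}\le\epsilon_0^2
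$$

for large $C_0$. Each individual $\Delta_t^2$ is at most $4c_0^2L^2H^2/(n\tau)^2\le\epsilon_0^2$. Lemma 2 applies.

*Step 2: accuracy of Algorithm 1.* We have $T\le T_*$ and $T^{1-r/2}=\omega+\lambda$. On $\mathcal E$, it follows that $\|S-\Sigma\|_{\max}\le\tau/2$ for large $C_0$.

Condition on data and logistic variables in $\mathcal E$, and consider the algorithm without its stopping rule. In each round, the set of pairs whose test would be positive is now fixed. By (3), it contains every pair with $\psi_\ell(S_{ij})\ne0$. All its pairs have $|\sigma_{ij}|>\tau/2$, so each index belongs to at most $s(\tau/2)^{-q}\le k$ of them.

The number of positive tests involving a given index at level $\ell$ is thus a sum of independent Bernoulli variables with total mean at most $m_\ell$. By (A1), the stopping rule would be triggered with probability at most $2Lpe^{-3L^2}\le\beta/4$.

Since $|S_{ij}|\le3/2$ and the last $\tau_\ell$ exceeds $1/2$, the conditional mean telescopes:

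$$
\mathbb EW_{ij}=\sum_\ell\psi_\ell(S_{ij})=S_{ij}-[S_{ij}]_{2\tau}.
$$

This vanishes if $|\sigma_{ij}|\le\tau$, and it is always within $5\tau/2$ of $\sigma_{ij}$. Hence $\mathbb EW$ satisfies (A2), and $\|\mathbb EW-\Sigma\|_2\le5s\tau^{1-q}$.

The matrix increments of $W$ are conditionally independent. After centering, each has norm at most $b=8k\tau/L^2$. The sum of their uncentered second moments is diagonal, with entries at most

$$
V=\sum_\ell m_\ell\cdot k\cdot\frac1k\Big(\frac{4k\tau_\ell}{m_\ell}\Big)^2\le\frac{32k^2\tau^2}{L}.
$$

The matrix Bernstein inequality [19, Theorem 1.4] states that independent centered symmetric $p\times p$ matrices $Z_i$ with $\|Z_i\|_2\le b$ and $\|\sum_i\mathbb EZ_i^2\|_2\le V$ satisfy

$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_2\ge u\Big)\le2p\exp\Big(-\frac{u^2}{2V+2bu/3}\Big).
$$

It gives $\|W-\mathbb EW\|_2\le Ck\tau=2Cs\tau^{1-q}$, except with probability $2pe^{-3L}\le\beta/4$. This proves (i) when $\lambda\le\lambda_G$.

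*Step 3: privacy of Algorithm 2.* We first verify that

$$
v^{1-2/r}\le\mu,\qquad s\mu^{-q}T_0^2v^2\le\mu^2,\qquad T_\ell^{2-r/2}v\le2\mu^2\quad(1\le\ell\le J). \tag{A5}
$$

If $r\le4$, use $T_0=0$ and $T_\ell\le2v^{-2/r}$. If $r>4$ and $\mu=\sqrt v$, use $T_0=0$ and $T_\ell\ge1$. In the remaining case, (A4) and $s\mu^{-q}\ge1$ give

$$
1<T_0\le v^{-2/r},\qquad\mu^2=T_0^{2-r/2}v=s\mu^{-q}T_0^2v^2,
$$

and (A5) follows.

Replacing a record changes each entry of $B_\ell$ by at most $2T_\ell/n$. By (A5) and $p=v^2N^2$, the calls to Fit in line 3 contribute to $\sum_to_t\Delta_t^2$ at most

$$
\sum_{\ell=1}^J\frac{130p\Gamma_\ell^2}{\alpha^2}\Big(\frac{2c_0LT_\ell}{n\alpha}\Big)^2\le\frac{CL^3p\mu^4}{v^2n^2\alpha^4}\le\frac{CL^7N^2}{C_0^4n^2}.
$$

In line 4, the matrices $\hat B_\ell$ are determined by earlier bits. Given those bits, each entry of $A$ changes by at most $2T_0/n$. This call contributes at most

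$$
5Lps\tau^{-q}\Big(\frac{2c_0LT_0}{n\tau}\Big)^2\le\frac{CL^3N^2}{C_0^4n^2}.
$$

For large $C_0$, the total is at most $\epsilon_0^2$. Each call allows at least one correction, so the same estimates bound each individual $\Delta_t^2$. Lemma 2 applies.

*Step 4: accuracy of Algorithm 2.* Work on $\mathcal E$. We claim that $\gamma_2(B_\ell)\le\Gamma_\ell$. If $T_\ell=2T_{\ell-1}$, apply Lemma 3 at both levels. Otherwise $B_\ell=S^{[1]}$, and we use Lemma 3 together with $\gamma_2(S)\le\max_iS_{ii}\le5$.

By (3) and Lemma 4, no call in line 3 exhausts its allowance of corrections. Each therefore ends with a scan of negative tests. It follows that $\|\hat B_\ell-B_\ell\|_{\max}\le2\alpha$, which is also true when $\Gamma_\ell\le\alpha$. Moreover, Lemma 3 and (A5) give $\|S-S^{[T_J]}\|_{\max}\le C\mu$. Since $T_*^{1-r/2}\le\omega$, we obtain

$$
\|A-\Sigma\|_{\max}\le C(\omega+\mu)+2J\alpha\le(C+6C_0)(\omega+\mu)\le\tau/2
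$$

for large $C_0$.

Every correction in line 4 now satisfies $\varsigma(\sigma_{ij}-W_{ij})>\tau/2$. Thus $\sigma_{ij}$ stays in its interval, and entries with $|\sigma_{ij}|\le\tau/2$ are never corrected.

There are at most $2ps\tau^{-q}$ other entries. After $u$ corrections of such an entry, its error is at most $2^{-u}$. It therefore receives at most $\log_2(4/\tau)<2L$ corrections, and this call also ends with a scan of negative tests.

Consequently, $\|W-\Sigma\|_{\max}\le5\tau/2$, and $W_{ij}=0$ whenever $|\sigma_{ij}|\le\tau/2$. The symmetrized output satisfies (A2), and (A3) proves (ii) and (iii) when $\mu\le\lambda_G$.

*Step 5: Gaussian thresholding.* For a statistic of Euclidean sensitivity $\Delta$, Gaussian noise of variance greater than $2\Delta^2\log(1.25/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-DP [18, Theorem A.1]. Here $\Delta\le2R^2/n$, so the method is private.

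By Lemma 1 and the Gaussian tail bound, with probability at least $1-\beta$ every noisy entry is within $\tau/2$ of $\sigma_{ij}$. The thresholded matrix then satisfies (A2). This proves the remaining cases. $\square$

Both parts of Theorem 2 follow from one construction.

**Lemma A1.** *Let $\delta\le1/n$. Let $h,g,b$ be positive integers, and put*

$$
k=gh,\qquad d=2kb,\qquad\theta_*=h^{1/2-2/r}\big(\sqrt d/(n\epsilon)\big)^{1-2/r}.
$$

*Assume $d\le p$, $h\sqrt d\le n\epsilon$ and $2k\theta_*^q\le s$. If $R<\infty$, assume also that $h=1$ and $d(n\epsilon/\sqrt d)^{2/r}\le R^2$. Then*

$$
\mathcal R_F\ge c\theta_*\sqrt{kd/p},\qquad\mathcal R_1\ge ck\theta_*.
$$

*If $h=1$, then also $\mathcal R_2\ge ck\theta_*$.*

**Proof.** *The prior.* Let $f(x)=\cos^2(\pi x/2)I\{|x|\le1\}$, a continuously differentiable density. Since $h\le k$, a $k\times h$ matrix with independent entries of density $f$ has spectral norm at most $C_1\sqrt k$ with probability at least $1/2$, for an absolute constant $C_1$ [20, Theorem 4.4.5].

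On $[-1,1]^{k\times h}$, define

$$
\zeta_0(u)=\kappa\,\min\big\{1,(C_1\sqrt k+1-\|u\|_2)_+\big\}\prod_{j,l}\cos(\pi u_{jl}/2),
$$

where $\kappa$ is chosen so that $\int\zeta_0^2=1$. Then $\kappa^2\le2$. The cutoff factor is $1$-Lipschitz, so

$$
\int|\nabla\zeta_0|^2\le4(1+\pi^2kh/4)\le14kh.
$$

Draw $U=(U_1,\dots,U_b)$ with independent blocks of density $\zeta_0^2$. Regard $U$ as a vector of dimension $D=bkh=dh/2$, with Euclidean norm $|\cdot|$. Its density $\zeta^2$ vanishes on the boundary of $[-1,1]^D$ and satisfies

$$
4\int|\nabla\zeta|^2\le56D. \tag{A6}
$$

*The distributions.* Put $\eta=h\sqrt d/(32n\epsilon)\le1/32$ and $a=c_2\eta^{-1/r}$, where $c_2>0$ will be small in terms of $r$. Independently for each block $m$, draw $Z$ uniformly from $\{-1,1\}^h$ and an independent $G\in\mathbb R^k$ with independent coordinates of density $f$. Set

$$
V=h^{-1/2}U_mZ+G.
$$

The block consists of $V$ followed by $g$ identical copies of $Z$. Concatenate the blocks and append $p-d$ zeros. Multiply the whole vector by $aB$, where $B$ is an independent Bernoulli variable with mean $\eta$. Call the result $\mathbf X$.

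This vector is centered, and Khintchine's inequality gives $\mathbb E|X_i|^r\le c_2^r(1+\sqrt r)^r$. If $h=1$, then $\|\mathbf X\|_2^2\le4a^2d$. Condition (i) therefore holds for small $c_2$.

The covariance matrix is block diagonal. Within block $m$, before multiplication by $aB$,

$$
\mathbb EVV^{\mathsf T}=U_mU_m^{\mathsf T}/h+(\mathbb EG_1^2)I,\qquad\mathbb EVZ^{\mathsf T}=U_m/\sqrt h,\qquad\mathbb EZZ^{\mathsf T}=I.
$$

On the support of the prior, each row of the resulting $2k\times2k$ matrix has squared length at most $(\|U_m\|_2/\sqrt h+1)^2+2g\le Cg$. Put

$$
\theta=a^2\eta/\sqrt h=c_2^2\,32^{-(1-2/r)}\theta_*.
$$

Each row of $\Sigma$ then has at most $2k$ nonzero entries and squared length at most $Ck\theta^2$. By Hölder's inequality,

$$
\sum_i|\sigma_{ij}|^q\le2k(C\theta)^q\le2k\theta_*^q\le s
$$

for small $c_2$. Thus the law of $\mathbf X$ belongs to $\mathcal P$ for every $U$ in the support of the prior.

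*The score argument.* Let $\hat U\in[-1,1]^D$ be any $(\epsilon,\delta)$-DP estimator, and put $F(U)=\mathbb E_U\hat U$. A record has a density, with respect to a fixed measure, that is continuously differentiable in $U$ and supported in a fixed compact set. Its gradient is bounded and vanishes wherever the density vanishes. Differentiating under the integral gives

$$
\operatorname{div}F(U)=\sum_{i=1}^n\mathbb E_U\langle\hat U,\mathsf s_i\rangle,
$$

where $\mathsf s_i$ is the score of record $i$. In each block, its coordinates are $B\pi h^{-1/2}\tan(\pi G_j/2)Z_l$. Given $B=1$, they are centered and uncorrelated, with variance $\pi^2/h$.

Let $\hat U'$ be the estimator run with record $i$ replaced by an independent copy. Conditionally on both datasets, apply Definition 1 to the positive and negative parts of $u\mapsto\langle u,\mathsf s_i\rangle$. Both parts are bounded by $\|\mathsf s_i\|_{l_1}$. Using $e^\epsilon-1\le2\epsilon$ and then averaging, we get

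$$
\mathbb E_U\langle\hat U,\mathsf s_i\rangle\le\mathbb E_U\langle\hat U',\mathsf s_i\rangle+2\epsilon\,\mathbb E_U|\langle\hat U',\mathsf s_i\rangle|+2\delta\,\mathbb E_U\|\mathsf s_i\|_{l_1}.
$$

Since $\hat U'$ and $\mathsf s_i$ are independent, the first term is zero and the second is at most $2\pi\epsilon\eta\sqrt{D/h}$. The third is at most $2\pi\delta\eta D$. Therefore

$$
\operatorname{div}F\le2\pi\eta\big(n\epsilon\sqrt{D/h}+D\big)\le\frac{2\pi(\sqrt2+1)}{32}D\le\frac D2.
$$

Integration by parts, the Cauchy–Schwarz and Jensen inequalities, and (A6) now yield

$$
\frac D2\le\int\operatorname{div}(U-F)\,\zeta^2=2\int\langle F-U,\nabla\zeta\rangle\,\zeta\le\big(56D\,\mathbb E|\hat U-U|^2\big)^{1/2}.
$$

Hence $\rho:=|\hat U-U|^2/D$ satisfies $\mathbb E\rho\ge1/224$. As $\rho\le4$, also $\mathbb E\sqrt\rho\ge1/448$.

*Reduction from covariance estimation.* Block $m$ of $\Sigma$ contains $g$ adjacent copies of $\theta U_m$. Given a private $\hat\Sigma$, average its corresponding $g$ submatrices, divide by $\theta$, and clip the entries to $[-1,1]$. This defines a private $\hat U$.

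By convexity,

$$
\|\hat\Sigma-\Sigma\|_F^2\ge g\theta^2D\rho=kd\theta^2\rho/2.
$$

The absolute errors in these submatrices sum to at least $g\theta D\rho/2$ and occupy $bk$ columns. Thus $\|\hat\Sigma-\Sigma\|_1\ge k\theta\rho/2$.

If $h=1$, some block has $|\hat U_m-U_m|^2\ge k\rho$. Applying its $k\times k$ error submatrix to $k^{-1/2}(1,\dots,1)^{\mathsf T}$ gives $\|\hat\Sigma-\Sigma\|_2\ge k\theta\sqrt\rho$. Taking expectations proves the lemma. $\square$

**Proof of Theorem 2.** (i) By definition, $\lambda_0=(\sqrt{d_*}/(n\epsilon))^{1-2/r}$, and every $d\le d_*$ satisfies $d(n\epsilon/\sqrt d)^{2/r}\le R^2$. Choose

$$
h=1,\qquad g=k=\lfloor s\lambda_0^{-q}/2\rfloor,\qquad b=\lfloor d_*/(2k)\rfloor.
$$

Then $k\ge s\lambda_0^{-q}/4$, $d_*/2\le d\le d_*$ and $\lambda_0/2\le\theta_*\le\lambda_0$. The hypotheses of Lemma A1 hold, and $\mathcal R_2\ge ck\theta_*\ge cs\lambda_0^{1-q}$.

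(ii) Put $k_*=s\mu_0^{-q}\in[2,p]$. Choose $h=1$ if $r\le4$, and $h=\lfloor\min\{k_*/2,1/v_0\}\rfloor$ if $r>4$. Put $g=\lfloor k_*/(2h)\rfloor$, $k=gh$ and $b=\lfloor p/(2k)\rfloor$. Then

$$
k_*/4\le k\le k_*/2,\qquad p/2\le d\le p,\qquad h\sqrt d\le n\epsilon.
$$

For $r>4$, (A4) reads $\mu_0=h_*^{1/2-2/r}v_0^{1-2/r}$ with $h_*=\min\{k_*,1/v_0\}$, and $h_*/4\le h\le h_*$. In both cases, therefore, $\mu_0/3\le\theta_*\le\mu_0$. In particular $2k\theta_*^q\le s$, and Lemma A1 gives both bounds. $\square$

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 and Remark 4, since $n^{-(1-2/r)}\le v_0^{1-2/r}$. Theorem 2 supplies the privacy terms in the lower bounds.

For the sampling terms, let $k=\lfloor s\rfloor$ and form $\lfloor p/k\rfloor$ blocks of $k$ coordinates. Within each block, set all coordinates equal to one random sign, independently between blocks. Set the remaining coordinates to zero, and multiply the vector by an independent Bernoulli variable with mean $t$.

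This law belongs to $\mathcal P$ and has covariance $tA_0$, where $\|A_0\|_2=\|A_0\|_1=k$ and $\|A_0\|_F^2\ge pk/2$. The Kullback–Leibler divergence of the sample law at $t=1/2+1/(4\sqrt n)$ from that at $t=1/2$ is at most $1/4$. Le Cam's two-point inequality gives $\mathcal R_2,\mathcal R_1\ge cs/\sqrt n$ and $\mathcal R_F\ge c\sqrt{s/n}$. $\square$
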